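# A shorter proof that the tiers of strictly 2-local tier-based functions are efficiently identifiable

Claude

*Autonomous unpublished manuscript*

## Abstract

Burness and McMullin showed that the canonical tier of a total Output Tier-based Strictly 2-Local function can be identified in quadratic time and data. Their proof uses earlier results on the structure of tiers to locate evidence against each wrong hypothesis. We give a short, self-contained proof for the same learner and the same characteristic samples. It rests on the fact that a transition which writes no tier symbol is a loop. This fact shows that the learner's finite tables are exactly the tables of the whole target function, so that its stopping test is just the condition for being a tier. Even the existence of the canonical tier then comes out of the proof. We also correct two small points in the original presentation.

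## 1 Introduction

The regular languages cannot be identified in the limit from positive examples (Gold, 1967), and work on phonological learning has therefore concentrated on restricted classes of languages and functions. Total subsequential functions are learnable in cubic time (Oncina et al., 1993). The Strictly Local functions, which model local processes, are learnable in quadratic time (Chandlee et al., 2014, 2015).

Long-distance processes call for locality on a *tier*, a subset of the alphabet (Heinz et al., 2011; Burness and McMullin, 2019; Hao and Bowers, 2019), and a learner must then discover that subset. For the Output Tier-based Strictly 2-Local (OTSL$_2$) functions, Burness and McMullin (2019) did so in quintic time by starting from the whole output alphabet and deleting symbols that behave inconsistently. Burness and McMullin (2021b), henceforth BM, ran this strategy on a Prefix Tree Transducer and obtained quadratic bounds on time and data.

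BM's proof is the only one of their theorem that we know. It imports three results: tiers are closed under union, every proper superset of the canonical tier exhibits a conflict (both from Burness and McMullin, 2019), and there is a small characteristic sample (Burness and McMullin, 2021a). It then examines two-step paths to argue that some conflict reaches the sample whenever the hypothesis is too large.

The proof below imports none of these results and never searches for a conflict. One identity (Lemma 5) says what the learner's tables contain. After that the sample plays no role, and convergence follows from a single set inclusion. The learner and the characteristic samples are Burness and McMullin's; the contribution here is the analysis.

Section 2 gives definitions and a criterion for being a tier. Section 3 shows that the prefix tree is accurate wherever the learner consults it. Section 4 states the learner and proves the theorem, and Section 5 compares the two proofs.

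## 2 Preliminaries

### 2.1 Notation

Let $\Sigma$ and $\Delta$ be finite nonempty alphabets, let $\lambda$ be the empty string, and let $\rtimes,\ltimes$ be start and end markers. We write $\texttt{lcp}$ for the longest common prefix of a set, and $u^{-1}w$ for what remains of $w$ after its prefix $u$. Throughout, $\sigma$ ranges over $\Sigma$ and $x$ over $\Sigma\cup\{\ltimes\}$.

**Definition 1.** Prefix function, tails, contribution (Oncina and Garcia, 1991; Chandlee et al., 2015; BM)
*For a total function $f:\Sigma^*\to\Delta^*$ and $w,y\in\Sigma^*$, put*

$$f^p(w)=\texttt{lcp}(f(w\Sigma^*)),\qquad f_w(y)=f^p(w)^{-1}f(wy),$$

$$\texttt{cont}(\sigma,w)=f^p(w)^{-1}f^p(w\sigma),\qquad \texttt{cont}(\ltimes,w)=f_w(\lambda).$$

The graph of $f_w$ is the set usually written $\texttt{tails}_f(w)$. The definitions give $\texttt{cont}(\sigma,w)=\texttt{lcp}(f_w(\sigma\Sigma^*))$ and

$$f_w(\sigma y)=\texttt{cont}(\sigma,w)\cdot f_{w\sigma}(y). \tag{1}$$

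Thus $f_w$ determines every $\texttt{cont}(x,w)$ and every $f_{w\sigma}$.

The *canonical transducer* $\mathcal F$ has the distinct functions $f_w$ as its *ordinary* states. From $f_w$ it reads $x$ and writes $\texttt{cont}(x,w)$, moving to $f_{wx}$, or to a final state $q_f$ if $x=\ltimes$. From its initial state $q_0$ it reads $\rtimes$, writes $f^p(\lambda)$ and enters $f_\lambda$. The string that a transition writes is its *label*. The size $|\mathcal F|$ is the number of states and transitions plus the total length of the labels.

A *sample* $S$ is a finite nonempty set of pairs $(w,f(w))$, and $|S|$ is the sum of $|w|+|f(w)|+1$ over these pairs. As in BM, the final theorem treats the alphabet sizes as constants. Our lemmata display the dependence on them.

### 2.2 Single-tiered functions

For $H\subseteq\Delta$, let $\ell_H(w)$ be the last symbol of $f^p(w)$ that belongs to $H$, or $\lambda$ if there is none. BM write this as $\texttt{suff}^1_H(f^p(w))$.

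**Definition 2.** Tier, canonical tier (Burness and McMullin, 2019)
*A set $T\subseteq\Delta$ is a* tier *for $f$ if $\ell_T(u)=\ell_T(v)$ implies $f_u=f_v$ for all $u,v\in\Sigma^*$. The function is OTSL$_2$ if it has a tier. A tier is* canonical *if every other tier has fewer elements.*

From now on $f$ is a total OTSL$_2$ function, so $\mathcal F$ has at most $|\Delta|+1$ ordinary states.

**Remark 1.** Silent steps are loops
*If $T$ is a tier and $\texttt{cont}(\sigma,w)$ contains no symbol of $T$, then $\ell_T(w\sigma)=\ell_T(w)$, and hence $f_{w\sigma}=f_w$.*

For $H\subseteq\Delta$ and $t\in H\cup\{\lambda\}$, define the *ideal bin*

$$B_H(x,t)=\{\texttt{cont}(x,w)\mid w\in\Sigma^*,\ \ell_H(w)=t\}.$$

**Lemma 1.** Tier criterion
*$H$ is a tier if and only if every $B_H(x,t)$ has at most one element.*

*Proof.* If $H$ is a tier, then $\ell_H(w)$ determines $f_w$ and hence $\texttt{cont}(x,w)$. Conversely, suppose the condition holds and $\ell_H(u)=\ell_H(v)$. Then $u$ and $v$ have the same contributions. So $f_u(\lambda)=f_v(\lambda)$, and $\ell_H(u\sigma)=\ell_H(v\sigma)$ because $\sigma$ appends the same string to $f^p(u)$ and $f^p(v)$. By (1), induction on $|y|$ gives $f_u(y)=f_v(y)$ for all such pairs $u,v$. □

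## 3 Estimating the prefix function

### 3.1 The onward prefix tree

The Prefix Tree Transducer of $S$ has a state for each prefix of an input in $S$, together with $q_0$ and $q_f$. Transitions with empty labels lead from $q_0$ to $\lambda$ on $\rtimes$, and from $w$ to $w\sigma$ on $\sigma$ whenever $w\sigma$ is a state. Each input $w$ of $S$ has a transition to $q_f$ on $\ltimes$, labelled $f(w)$.

The tree is made *onward* by visiting its states from the leaves up, each time moving the longest common prefix of the outgoing labels onto the incoming transition (de la Higuera, 2010, ch. 18). By induction from the leaves, the string moved at $w$ is

$$\texttt{out}(w)=\texttt{lcp}\{f(z)\mid z\text{ is an input of }S\text{ with prefix }w\}.$$

The transitions leaving $w$ therefore end up with the labels $\texttt{out}(w)^{-1}\texttt{out}(w\sigma)$ and $\texttt{out}(w)^{-1}f(w)$.

### 3.2 Reading off contributions

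**Definition 3.** Supported state, usable transition (after BM)
*A state of the tree is* supported *if it has an outgoing transition for every $x\in\Sigma\cup\{\ltimes\}$. A transition is* usable *if it leads from a supported state to a supported state or to $q_f$.*

BM's procedure `estimate_fp` builds the onward tree and records $\texttt{out}(w)$ for each supported $w$.

**Lemma 2.** Exact labels
*If $w$ is supported, then $\texttt{out}(w)=f^p(w)$. Hence a usable transition leaving $w$ on $x$ has label $\texttt{cont}(x,w)$.*

*Proof.* Certainly $f^p(w)$ is a prefix of $\texttt{out}(w)$. Suppose that $f^p(w)d$ is also a prefix, with $d\in\Delta$. We show by induction on $|y|$ that every $f_w(y)$ begins with $d$, which contradicts the maximality of $f^p(w)$.

The case $y=\lambda$ holds because $w$ is an input of $S$. Let $y=\sigma z$ and $c=\texttt{cont}(\sigma,w)$. If $c=\lambda$, then $f_w(y)=f_w(z)$ by (1) and Remark 1, and the induction hypothesis applies. Otherwise, choose an input $w\sigma v$ of $S$. The string $f_w(\sigma v)$ begins both with $d$ and with $c$. So $c$ begins with $d$, and by (1) so does $f_w(y)$.

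The claim about labels now follows from the formulas in Section 3.1. □

The first claim is BM's Lemma 3. Their argument does not use the OTSL$_2$ assumption, but some such assumption is needed. Take the subsequential function on $\{a\}^*$ that sends $\lambda$ and $a$ to $b$ and all other strings to $\lambda$. In the sample $\{(\lambda,b),(a,b)\}$ the state $\lambda$ is supported and $\texttt{out}(\lambda)=b$, although the prefix function has value $\lambda$ there.

## 4 Identifying the tier

### 4.1 Overview of the learner

Algorithm 1 is BM's `get_tier`. Each *pass* through its loop sorts the usable labels into bins, which are sets of strings, and deletes the symbols whose bins reveal a disagreement.

```
get_tier(S):
    run estimate_fp(S)
    H ← Δ
    repeat
        empty the bins C(x,t) for all x ∈ Σ ∪ {⋉} and t ∈ H
        for each usable transition, leaving w on x with label c:
            if out(w) contains a symbol of H:
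                t ← the last such symbol
                add c to C(x,t)
        delete from H every t such that |C(x,t)| > 1 for some x
    until the pass deleted nothing
    return H
```

**Algorithm 1:** Tier induction

The loop continues until a pass deletes nothing, as BM's convergence argument presupposes. Their printed pseudocode instead stops when a set $K$ of retained symbols equals the hypothesis. Since $K$ can refill during the very pass in which a deletion empties it, that test can succeed too early.

For example, let $f$ copy strings over $\{a,b,c\}$, except that it writes $ba$ for each $b$ occurring anywhere after a $c$. Then $\{c\}$ is a tier. Given enough data, the first pass deletes only $a$, and if $a$ is examined first, the printed test accepts $\{b,c\}$. This is not a tier, as the inputs $b$ and $cb$ show. Emptying $K$ at the end of any pass with a deletion repairs the slip and gives Algorithm 1.

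### 4.2 Proofs of efficiency and correctness

**Lemma 3.** Quadratic time
*On any sample $S$, `get_tier` halts in $\mathcal O(|\Delta||S|^2+|\Sigma||\Delta|^2)$ time.*

*Proof.* Every transition of the tree lies on the path of some sample pair, and the labels on that path always spell the pair's output. So the tree, labels included, has size $\mathcal O(|S|)$ throughout. With states handled by pointers, each of the following therefore costs $\mathcal O(|S|)$: finding or adding a transition, making one state onward, testing one state for support, recording or scanning one $\texttt{out}(w)$, and adding a label to a bin.

The procedure `estimate_fp` performs $\mathcal O(|S|)$ such operations. So does each pass, which also spends $\mathcal O(|\Sigma||\Delta|)$ time emptying and inspecting bins. Every pass but the last deletes a symbol, so there are at most $|\Delta|+1$ passes. □

For each ordinary state $q$ of $\mathcal F$, let $w_q$ be the length-lexicographically first string reaching $q$. Note that $\lambda$ is one of these strings.

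**Definition 4.** Characteristic sample
*$S$ is* characteristic *if $w_qz$ is a supported state for every ordinary $q$ and every $z\in\Sigma^*$ with $|z|\le2$.*

Equivalently, the inputs of $S$ include each $w_qz$ with $|z|\le 2$ and some extension of each $w_qz$ with $|z|=3$. This is the condition in BM's Definition 9. It is preserved when more pairs of $f$ are added.

**Lemma 4.** Quadratic data
*If $\mathcal F$ has $n$ ordinary states, there is a characteristic sample of size at most $16n|\Sigma|^3|\mathcal F|\le16|\Sigma|^2|\mathcal F|^2$.*

*Proof.* Take the inputs $w_qz$ with $|z|\le3$, of which there are at most $4n|\Sigma|^3$. A shortest path repeats no transition, so the run of $\mathcal F$ on $\rtimes w_qz\ltimes$ uses each transition at most four times. Each pair thus has size at most $4|\mathcal F|$. Finally, $n|\Sigma|\le|\mathcal F|$. □

**Lemma 5.** Exact bins
*Let $S$ be characteristic. A pass that starts with $H$ containing a tier produces $C(x,t)=B_H(x,t)$ for all $x$ and all $t\in H$.*

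*Proof.* Lemma 2 gives $C(x,t)\subseteq B_H(x,t)$. For the converse, let $R$ consist of $\lambda$ and all strings $w_q\sigma$. Each $r\in R$ has a usable transition on every $x$, so by Lemma 2 we have $\texttt{cont}(x,r)\in C(x,t)$ whenever $\ell_H(r)=t$. It therefore suffices to give every $w\in\Sigma^*$ a representative $r\in R$ with

$$f_r=f_w\quad\text{and}\quad\ell_H(r)=\ell_H(w).$$

The string $\lambda$ represents itself. Suppose $w$ has a representative, and let $c=\texttt{cont}(\sigma,w)$.

- If $c$ contains no symbol of $H$, then $\ell_H(w\sigma)=\ell_H(w)$. Since $H$ contains a tier, Remark 1 gives $f_{w\sigma}=f_w$. So the same representative serves for $w\sigma$.
- Otherwise, take $w_q\sigma$ with $q=f_w$. It reaches the same state as $w\sigma$. Both $f^p(w_q\sigma)$ and $f^p(w\sigma)$ end in $c$, so they have the same last symbol from $H$. □

**Lemma 6.** Tier convergence
*On a characteristic sample, `get_tier` returns a tier that contains every tier of $f$.*

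*Proof.* Let $T$ be any tier and suppose $T\subseteq H$, as is true initially. For $t\in T\cup\{\lambda\}$, the equation $\ell_H(w)=t$ implies $\ell_T(w)=t$. Hence

$$B_H(x,t)\subseteq B_T(x,t)\qquad\text{for } t\in T\cup\{\lambda\}, \tag{2}$$

and by Lemma 1 these sets have at most one element. By Lemma 5, the pass deletes no member of $T$. Thus $H$ contains every tier throughout the run.

The last pass deletes nothing, so Lemma 5 gives $|B_H(x,t)|\le1$ for all $t\in H$. The case $t=\lambda$ is covered by (2). By Lemma 1, the returned set $H$ is a tier. □

**Theorem 1** (BM). *For every total OTSL$_2$ function, the canonical tier exists and is identified by `get_tier`, using $\mathcal O(|S|^2)$ time and $\mathcal O(|\mathcal F|^2)$ data.*

*Proof.* A tier containing every tier is canonical. By Lemma 6, it is returned on every characteristic sample, and in particular on every sample of $f$ that includes the one in Lemma 4. Lemma 3 bounds the time. □

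## 5 Discussion and conclusion

Remark 1 is used twice. In Lemma 2 it shows that no output is hidden behind a step that writes nothing. In Lemma 5 it shows that nothing relevant changes after the last step that writes a symbol of $H$. The second use replaces BM's search for a conflict with an equality, which also shows that the whole sequence of hypotheses is the same on every characteristic sample.

The two structural results on which BM rely are now by-products. If $T$ and $T'$ are tiers, then (2), applied to $T$ or to $T'$, bounds every ideal bin of $T\cup T'$, so the union is a tier. A proper superset $H$ of the canonical tier $T$ is not a tier, so some $B_H(x,t)$ has at least two elements, and (2) forces $t\in H-T$.

Several ingredients are not new. The observations behind Lemma 1 and inclusion (2) are, as we recall them, also those behind Lemmata 4 and 5 of Burness and McMullin (2019). Remark 1 is visible in the usual transducer description of the class (Hao and Bowers, 2019, Definition 4). The set $R$ is the familiar kernel of grammatical inference (Oncina et al., 1993), and the idea of looking two steps beyond each $w_q$ is already in BM's proof.

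For fixed alphabets, both bounds can in fact be made linear. For data, this is Lemma 4 with $n\le|\Delta|+1$. For time, store each $\texttt{out}(w)$ as a length and a pointer to a sample output. When making a state onward, keep one of the pointers arriving from below and compare its string with the others. Each comparison can be charged to the sample pair whose pointer is dropped, and no pair is dropped twice, so the total cost is $\mathcal O(|S|)$. A pass is also linear. A supported $w$ is an input of $S$ and $\texttt{out}(w)$ is a prefix of $f(w)$, so these strings have total length at most $|S|$. A bin need only keep its first label and a flag for disagreement, so an insertion takes time linear in the inserted label.

Like the original theorem, this proof covers total functions with a window of size 2. Totality supplies the supported states. The window size is what makes the last tier symbol written determine the state, and larger windows would need a different argument.
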